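# Minimax Limits for Estimating Heterogeneous Long-Term Treatment Effects from Many Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous long-term treatment effects (HLTEs) are often estimated by linking a short experiment to historical data through surrogates. The LT-O-learners of Ma et al. do this robustly under low overlap, but they need surrogacy and accurate nuisance functions. The usual defense of surrogacy is that many surrogates are available. We determine what this defense is worth when the long-term outcome is a typical member of a panel of $m$ bounded outcomes and an overlap index is at most $\Lambda$. (i) Using all surrogates can be as bad as using none. Averaging over random subsets with retention rate $\alpha$ gives worst-case squared bias of order $\min\{1,\log\Lambda/(m\alpha(1-\alpha))\}$. (ii) For a randomized experiment and a $d$-dimensional effect class, we find the minimax risk in $m$, $d$, both sample sizes and both overlaps. A learner that fits no nuisance function attains it. (iii) In large samples, with $1\ll\log\Lambda\ll m$, the minimax risk is $(2+o(1))\log\Lambda/m$. Neither exact surrogacy nor exact nuisance functions, on their own, improve even the constant.

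## 1 Introduction

Decisions about training programs, therapies and products are often due before the outcome of interest can be measured. A standard remedy predicts that outcome from surrogates in a historical dataset and evaluates the prediction in the experiment [2]. Ma et al. [1] develop this idea into orthogonal, overlap-weighted learners for HLTEs, the LT-O-learners.

**Example.** An agency follows a training program quarter by quarter and wants to know who will benefit in a period that it has not yet observed. Administrative records contain complete earnings histories for earlier cohorts. Every observed quarter is a candidate surrogate.

The guarantees in [1] have two requirements. (i) ***Identification:*** the surrogates must mediate the whole effect (surrogacy), and the outcome model must transfer between datasets (comparability). Following [2], the authors suggest that richer surrogates make surrogacy more credible. (ii) ***Nuisance accuracy:*** regressions on the surrogates must be estimated well, which becomes harder as surrogates are added.

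In this paper, we ask how far both requirements can be removed. Nothing can be guaranteed for a long-term outcome chosen by an adversary. We therefore average the error over the position of the long-term outcome in a panel. This covers a randomly chosen review date. It also covers a fixed long-term outcome that is a priori exchangeable with its surrogates.

Our **contributions** are: (1) We prove a two-sided, U-shaped law for the bias of LT-O-learners as a function of the share of surrogates used. (2) We construct a learner that needs neither requirement and whose guarantee holds for all overlap weights at once. (3) We prove matching minimax lower bounds, including the leading constant.

## 2 Related work

**Long-term effects without surrogacy:** The sensitivity bound in [1, Corollary D.2], which extends an analysis in [2], needs a user-supplied bound on the direct effect. Other approaches use proxies [3] or a collection of past experiments [4]. We use none of these inputs. It is well known that surrogates can reverse the sign of an effect [5]. Our question is how the error depends on their number.

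**Limits of orthogonal learning:** Products of nuisance errors are optimal in structure-agnostic models [6, 7], although they can be improved given an approximating nuisance class [8]. With unrestricted nuisances, uniform consistency for a single prescribed target generally fails [9]. One step of our lower bound hides information in a variable with many levels, a device from [9, 10].

**Entropy bounds:** Forecasts made under a dominating law have cumulative error bounded by a relative entropy [11, 12]. The pinning lemma [13] is a related statement that averages over the number of revealed coordinates. Our Theorem 4.3 adapts this classical argument. Theorem 4.2 holds at each fixed retention rate. Its proof combines the Margulis–Russo identity with the entropy method for level-one inequalities [14].

**Online reweighting:** The closest causal work is by Chen [15], who analyzes synthetic control on average over treatment dates. With $n_2$ donors, his average regret is of order $n_2\log(n_2m)/m$, which is uninformative when $n_2\gg m$. Exponentiated gradient methods [16] give entropy bounds for scalar targets. Our update is modeled on Ullman's multiplicative weights for convex minimization queries [17], and it uses the optimality inequality for likelihoods over convex classes [18].

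**Research gap:** To our knowledge, no earlier work determines the minimax risk of this problem or the worst-case bias of the surrogate index as a function of the share of surrogates used.

## 3 Problem formulation

**Setup:** A unit has covariates $X$, a short-term variable $S_0$ (possibly constant), and outcomes $Y_1,\dots,Y_m\in[0,1]$. There are two independent i.i.d. samples.

- The short-term dataset $\mathcal D_1$ has $n_1$ units. Here $X\sim P$, the treatment is $A\sim\mathrm{Ber}(\pi(X))$ with $0<\pi<1$, and $(S_0,Y_{1:m})\sim P_a^x$ given $X=x,A=a$.
- The historical dataset $\mathcal D_2$ has $n_2$ units. Here $X\sim Q$ and $(S_0,Y_{1:m})\sim Q^x$ given $X=x$. No treatment is recorded.

We assume $P\ll Q$ and $P_a^x\ll Q^x$, and we write $Pf$ for an expectation.

In *task $t$*, the long-term outcome is $Y_t$, so column $t$ is missing from $\mathcal D_1$. Each task has the data structure of [1]. A *learner* is a list $(\hat\tau_1,\dots,\hat\tau_m)$ in which $\hat\tau_t$ does not use that column. It is *forward* if $\hat\tau_t$ uses none of the columns $t,\dots,m$ of $\mathcal D_1$.

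**Causal estimand:** We keep consistency and unconfoundedness in $\mathcal D_1$. The HLTE in task $t$ is then
$$\tau_t(x)=P_1^xY_t-P_0^xY_t .$$
We do not assume surrogacy or comparability. For a weight $\omega\ge0$, let $\|g\|_\omega^2=P[\omega g^2]$, and drop the subscript if $\omega\equiv1$. The risk is the retargeted loss of [1], averaged over tasks:
$$\mathcal R_\omega(\hat\tau)=\frac1m\sum_{t=1}^m\mathbb E\|\hat\tau_t-\tau_t\|_\omega^2 .$$

**Overlap:** Define
$$\nu=\frac{dP}{dQ},\qquad r=\frac{dP_1^x}{dQ^x}-\frac{dP_0^x}{dQ^x},\qquad \kappa(x)=1+\tfrac12Q^xr^2 .$$
These quantities drive the variance of the LT-O-learners. Take the whole panel as the surrogate. The treatment propensities $\pi,\pi_s$ and dataset propensities $\rho,\rho_s$ of [1] then satisfy
$$\frac{1-\rho}{\rho}=\frac{n_1}{n_2}\nu,\qquad \frac{1-\rho_s}{\rho_s}\cdot\frac{\pi_s-\pi}{\pi(1-\pi)}=\frac{1-\rho}{\rho}\,r .$$
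By Jensen's inequality, deleting outcomes from the panel cannot increase $\kappa$.

**Note on averaging:** Some averaging is necessary. Apply the construction in Appendix D.1 with $\theta=1/2$ to a single column, and make the other columns constant. Then $\kappa\le3$, and every learner has worst-case risk at least $1/4$ in that task.

## 4 LT-O-learners with many surrogates

For $J\subseteq[m]\setminus\{t\}$, define the surrogate index and its contrast by
$$h_{t,J}=Q^x[Y_t\mid S_0,Y_J],\qquad \bar\tau_{t,J}(x)=P_1^xh_{t,J}-P_0^xh_{t,J}.$$
With surrogate $(S_0,Y_J)$ and exact nuisance functions, $\bar\tau_{t,J}$ is the unrestricted minimizer of every LT-O population loss [1, Section 5.1]. Its bias is therefore unaffected by orthogonality, weighting and sample size.

**Example 4.1 (All surrogates).** Let $m=2k+1$, let $X$ and $S_0$ be constant, and let $\pi=1/2$. Outcomes are binary. A control unit has ones in a uniformly random set of $k$ positions, and a treated unit has ones in a uniformly random set of $k+1$ positions. The historical law is the equal mixture of the two. Comparability holds, $\rho_s$ is constant, and $\kappa=3$.

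Take $J=[m]\setminus\{t\}$. The index equals $1$, $\frac12$ or $0$ when the surrogates sum to $k-1$, $k$ or $k+1$, respectively. Its mean is $\frac{k+1}{2m}$ under treatment and $\frac{k+1}{2m}+\frac km$ under control. Hence, in every task,
$$\tau_t=\frac1m\quad\text{but}\quad\bar\tau_{t,J}=-\frac km\longrightarrow-\frac12 .$$

Discarding surrogates at random removes this failure. Let $K\subseteq[m]$ contain each index independently with probability $\alpha$, and set $\bar\tau_t^\alpha=\mathbb E_K\bar\tau_{t,K\setminus\{t\}}$. The choice $\alpha=1$ uses all surrogates.

**Theorem 4.2 (U-shaped law).** *Let $\alpha\in[0,1]$ and $\Lambda\ge2$, and put*
$$B=\min\Big\{1,\ \frac{\log\Lambda}{m\,\alpha(1-\alpha)}\Big\},$$
*with $B=1$ for $\alpha\in\{0,1\}$. Taking the supremum over all laws with $\kappa(x)\le\Lambda$,*
$$\frac{B}{1500}\le\sup\frac1m\sum_{t=1}^m\big(\bar\tau_t^\alpha(x)-\tau_t(x)\big)^2\le4B .$$

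If each task uses only the earlier outcomes, we obtain a better constant.

**Theorem 4.3 (Forward bias).** *For every law and every $x$,*
$$\sum_{t=1}^m\big(\bar\tau_{t,[t-1]}(x)-\tau_t(x)\big)^2\le2\log\kappa(x).$$

*Proof.* See Appendix B for both theorems. ∎

**Note:** Suppose comparability holds in each forward task, as in [1, Corollary D.2]. We may then replace $Q^x$ by $\pi P_1^x+(1-\pi)P_0^x$. For this law $r=(\pi_s-\pi)/(\pi(1-\pi))$, so $Q^xr^2\le1/(\pi(1-\pi))$. The sum above is thus at most $2\log\big(1+\frac1{2\pi(1-\pi)}\big)$. On average over tasks, treatment overlap replaces the user-supplied sensitivity bound.

**Why do we need another learner:** Both theorems concern exact regressions on as many as $m-1$ outcomes. They give no finite-sample guarantee when these regressions cannot be learned.

## 5 Our LT-SW-learner

**Main idea:** A single reweighting of the historical population reproduces the treatment effect on every outcome. Each observed surrogate gives feedback on that reweighting. The *long-term sequentially weighted* (LT-SW) learner uses this feedback in place of nuisance estimates.

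Throughout, $\mathcal G$ is a nonempty compact convex set of functions with values in $[-\frac12,\frac12]$, contained in a linear space of dimension $d$. Ties in minimizations are broken by a fixed measurable rule.

### 5.1 Learning the weights

For $y\in[-1,1]$, define the loss
$$\ell(y,z)=-\tfrac{1+y}2\log(1+z)-\tfrac{1-y}2\log(1-z).$$

> **LT-SW-learner.** Make two copies $(i,a)$, $a\in\{0,1\}$, of each historical unit. Give them labels $y_{tia}=(2a-1)(2Y_{it}-1)$ and initial weights $u_1(i,a)=1$. For $t=1,\dots,m$:
>
> 1. Output $\hat\tau_t\in\arg\min_{g\in\mathcal G}\sum_{i,a}u_t(i,a)\,\ell(y_{tia},g(X_i))$.
> 2. Once column $t$ of $\mathcal D_1$ is available, compute any *hindsight estimate* $\tilde\tau_t\in\mathcal G$.
> 3. Set $u_{t+1}(i,a)=u_t(i,a)\exp\{\ell(y_{tia},\hat\tau_t(X_i))-\ell(y_{tia},\tilde\tau_t(X_i))\}$.

The learner is forward and has no step size. Step 1 is a convex program in $d$ variables.

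Let $\lambda_\omega=\sum_j\phi_j^2$, where $(\phi_j)$ is an orthonormal basis of the span of $\mathcal G$ in $L_2(\omega\,dP)$. Thus $P[\omega\lambda_\omega]\le d$. Define
$$H_\omega=P[\omega\log(\omega\nu\kappa)],\qquad D_\omega=P[\omega^2\nu\kappa\lambda_\omega],$$
where both integrands are zero on $\{\omega=0\}$.

**Theorem 5.1 (Error bound).** *For every law, every $\omega\ge0$ with $P\omega=1$, and every $\varepsilon\in(0,1]$,*
$$\mathcal R_\omega(\hat\tau)\le(1+\varepsilon)\frac{2H_\omega}{m}+7\,\mathcal R_\omega(\tilde\tau)+\frac{128\,D_\omega}{\varepsilon n_2}.$$

The learner is given neither $\omega$ nor $\varepsilon$. The class may be misspecified, and the first term does not depend on $d$.

When $\pi$ is known, we use the hindsight estimate
$$\tilde\tau_t\in\arg\min_{g\in\mathcal G}\sum_{\mathcal D_1}\big\{\pi(1-\pi)g(X)^2-(A-\pi)(2Y_t-1)g(X)\big\}.\tag{1}$$

**Corollary 5.2 (Randomized experiments).** *Suppose that $\pi$ is known and all $\tau_t\in\mathcal G$. Put*
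$$V(x)=\frac1{n_1\pi(x)(1-\pi(x))}+\frac{\nu(x)\kappa(x)}{n_2}.$$
*With (1), for all $\omega$ and $\varepsilon$ as above,*
$$\mathcal R_\omega(\hat\tau)\le(1+\varepsilon)\frac{2H_\omega}m+\frac{191\,d}{\varepsilon}\|\omega V\|_\infty .$$

*Proof.* See Appendices C.1 and C.2. ∎

### 5.2 Instantiations

The following bounds hold for one and the same learner.

- **No weighting** ($\omega\equiv1$). If $\nu\kappa\le\Lambda$, then $H_\omega\le\log\Lambda$.
- **Inverse-variance weighting** ($\omega\propto1/V$). The sampling term has order $d/P[1/V]$. This is the worst-case-variance analogue of the efficiency-optimal weight in [1, Proposition J.2], and it never has to be estimated.
- **Unknown bulk** ($\omega=\mathbf 1_{\mathcal B}/P(\mathcal B)$). Only the overlap on $\mathcal B$ enters. If $\|g\|^2\le C\|g\|_\omega^2$ on the span of $\mathcal G$, the bound transfers to $\mathcal R_1$ with a factor $C$. Unlike [1, Theorem 5.4], this needs no variance condition outside the bulk.

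For a **fixed long-term outcome** $Y_m$, arrange the $m$ outcomes in uniformly random order and run the learner until it outputs its estimate for $Y_m$. Let $\kappa_{-t}$ be the overlap index of the panel without $Y_t$.

**Corollary 5.3 (Fixed outcome).** *Let the law be drawn from a prior that is invariant under permutations of the outcomes. Suppose the conditions of Corollary 5.2 hold almost surely, with $\pi(1-\pi)\ge c_\pi>0$. For $\Lambda\ge1$,*
$$\mathbb E\big[\|\hat\tau_m-\tau_m\|^2\,\mathbf 1\{\|\nu\kappa_{-m}\|_\infty\le\Lambda\}\big]\le\frac{4\log\Lambda+1}m+191\,d\Big(\frac1{n_1c_\pi}+\frac\Lambda{n_2}\Big).$$

*Proof.* See Appendix C.3. ∎

The overlap condition here involves only the covariates and the surrogates, as in [1]. The invariance holds, for example, in nonlinear factor models with i.i.d. period effects and i.i.d. noise.

### 5.3 Theoretical limits

Let $X$ be uniform on $[d]$ in both datasets, let $\mathcal G=[-\frac12,\frac12]^d$, and let $S_0$ be integer-valued. Fix a known constant $\pi\le\frac12$.

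Let $\mathcal P$ contain all such laws with $\kappa\le\Lambda$ and $\tau_t\in\mathcal G$ for all $t$. Let $\mathcal P_{\rm sur}\subset\mathcal P$ contain those for which $Y_{1:m}$ has the same law given $(S_0,X)$ in both arms and in $\mathcal D_2$. On $\mathcal P_{\rm sur}$, surrogacy and comparability hold exactly in every task.

Write $\mathfrak R$ and $\mathfrak R_{\rm sur}$ for the minimax values of $\mathcal R_1$ over these two classes, among all learners. Write $\mathfrak R_{\rm nuis}$ for the minimax value over $\mathcal P$ when $\hat\tau_t$ is also told the exact laws of everything observed in task $t$. These laws determine all nuisance functions of [1].

**Theorem 5.4 (Minimax risk).**

*(a) For all $m,d,n_1,n_2\ge1$ and $\Lambda\ge3$, up to universal constants,*
$$\mathfrak R\asymp\mathfrak R_{\rm sur}\asymp\min\Big\{1,\ \frac{\log\Lambda}m+\frac d{n_1\pi}+\frac{d\Lambda}{n_2}\Big\}.$$

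*(b) If $\Lambda\to\infty$ and $\log\Lambda=o(m)$, then*
$$\mathfrak R_{\rm nuis}=(2+o(1))\frac{\log\Lambda}m .$$
*If also $\frac d{n_1\pi}+\frac{d\Lambda}{n_2}=o\big(\frac{\log\Lambda}m\big)$, the same formula holds for $\mathfrak R$ and $\mathfrak R_{\rm sur}$.*

*The LT-SW-learner attains the upper bounds for $\mathfrak R$ and $\mathfrak R_{\rm sur}$.*

*Proof.* See Appendix D. ∎

In this regime, the two requirements of [1] help only in combination. Access to the later outcomes does not help either, since a forward learner is optimal. Our lower bounds use permutation-invariant priors and hold in each task separately, so the rate in Corollary 5.3 is also optimal.

**Conclusion:** Many surrogates can replace both surrogacy and nuisance accuracy, at a price of $2\log\Lambda/m$ that cannot be reduced. Conditioning on all of them does not achieve this. The price can be large: if each review must look ahead by a fixed multiple of the elapsed time, $N$ periods provide only about $\log N$ tasks. Our results are theoretical, and we report no experiments.

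## A Auxiliary lemmas

We use the elementary inequality
$$wz\le w\log w-w+e^z\qquad(w\ge0,\ z\in\mathbb R).\tag{2}$$

**Lemma A.1 (Entropy of a contrast).** *Let $\mathbb Er=0$, $\mathbb E|r|\le2$ and $\kappa=1+\frac12\mathbb Er^2$. Put $v=\mathbb Er^+$, $w_1=r^++1-v$ and $w_0=r^-+1-v$.*

*(a) The $w_a$ are nonnegative with mean one, $w_1-w_0=r$, and*
$$\tfrac12\sum_a\mathbb Ew_a^2\le\kappa,\qquad\tfrac12\sum_a\mathbb E[w_a\log w_a]\le\log\kappa .$$

*(b) For bounded $M$, we have $\frac12\mathbb E[rM]\le\log\kappa+\log\mathbb E\cosh M$.*

*Proof.* We have $v=\mathbb Er^-\le1$, and expanding squares gives $\frac12\sum_a\mathbb Ew_a^2=\kappa-v^2$. Let $a$ be an independent fair bit and $w=w_a$. Since $w$ is a probability density, Jensen's inequality gives $\mathbb E[w\log w]\le\log\mathbb Ew^2$. This proves (a).

For (b), take expectations in (2) with $z=(2a-1)M-\log\mathbb E\cosh M$, for which $\mathbb Ee^z=1$. ∎

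The next lemma is a standard argument with an offset [19, 20].

**Lemma A.2 (Offset bound).** *Let $Z_1,\dots,Z_n$ be i.i.d. units with covariates $X_i$, and let $\omega\ge0$ be $P$-integrable. Let $f(Z,\cdot)$ be $L(Z)$-Lipschitz on $[-\frac12,\frac12]$. Assume that $L$ is integrable and that $P[\omega\mathbf 1_N]=0$ implies $\mathbb E[L\mathbf 1_N(X)]=0$. Fix $g^\circ\in\mathcal G$ and put $F_g=f(Z,g(X))-f(Z,g^\circ(X))$. For $\gamma>0$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big\{\mathbb EF_g-\frac1n\sum_iF_g(Z_i)-\gamma\|g-g^\circ\|_\omega^2\Big\}\le\frac{\mathbb E[L^2\lambda_\omega(X)]}{\gamma n}.$$

*Proof.* Symmetrization with independent fair signs $\epsilon_i$ bounds the left side by
$$2\,\mathbb E\sup_g\Big\{\frac1n\sum_i\epsilon_iF_g(Z_i)-\frac\gamma2\|g-g^\circ\|_\omega^2\Big\}.$$
We may replace $F_g(Z_i)$ by $L(Z_i)(g-g^\circ)(X_i)$, one index at a time. Indeed, for any bounded function $C$ on $\mathcal G$,
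$$\sup_{g,g'}\{C(g)+C(g')+F_g(Z_i)-F_{g'}(Z_i)\}\le\sup_{g,g'}\{C(g)+C(g')+L(Z_i)|g(X_i)-g'(X_i)|\},$$
and the absolute value can be dropped by symmetry in $g,g'$.

Outside a single $\omega\,dP$-null set, each $g-g^\circ$ equals $\theta^\top\phi$ with $|\theta|=\|g-g^\circ\|_\omega$. Put $G=\frac1n\sum_i\epsilon_iL(Z_i)\phi(X_i)$. The bound becomes
$$2\,\mathbb E\sup_\theta\Big\{\theta^\top G-\frac\gamma2|\theta|^2\Big\}=\frac{\mathbb E|G|^2}\gamma=\frac{\mathbb E[L^2\lambda_\omega(X)]}{\gamma n}.\qquad∎$$

## B Proofs for Section 4

Fix $x$. Expectations are under $Q^x$ and, where it appears, the independent set $K$. Note that $\mathbb Er=0$ and $\mathbb E|r|\le2$.

### B.1 Proof of Theorem 4.2

**Upper bound.** Let $b_t=\tau_t-\bar\tau_t^\alpha$. Since $|b_t|\le2$, it suffices to show $\delta|b|^2\le4\log\kappa$, where $\delta=\alpha(1-\alpha)$ and $|b|$ is the Euclidean norm.

Put $r_J=\mathbb E[r\mid S_0,Y_J]$. For $t\notin J$, the tower law gives $\bar\tau_{t,J}=\mathbb E[r_JY_t]$ and $\tau_t=\mathbb E[r_{J\cup\{t\}}Y_t]$. Every $r_J$ has mean zero, so
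$$b_t=\mathbb E\big[(r_{K\cup\{t\}}-r_{K\setminus\{t\}})(Y_t-\tfrac12)\big].$$
Let $\xi_t=\mathbf 1\{t\in K\}-\alpha$. Averaging over $\xi_t$ with everything else fixed gives
$$\mathbb E\big[r_K\,\xi_t(Y_t-\tfrac12)\big]=\delta b_t .$$
Hence $M=\sum_tb_t\xi_t(Y_t-\frac12)$ satisfies $\mathbb E[r_KM]=\delta|b|^2$.

Given $Y_{1:m}$, the summands of $M$ are independent, centered and bounded by one. Their variances are at most $\delta b_t^2/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\pm M}\le e^{\delta|b|^2/4}$.

The variable $r_K$ has mean zero, $\mathbb E|r_K|\le2$ and $\mathbb Er_K^2\le\mathbb Er^2$. Lemma A.1(b) therefore yields
$$\tfrac12\delta|b|^2\le\log\kappa+\tfrac14\delta|b|^2,$$
which is the claim.

**Lower bound.** Put $\beta=\min\{\alpha,1-\alpha\}$, and let $s$ be the largest odd integer not exceeding $\min\{m,1/\beta\}$. Form $l=\lfloor m/s\rfloor$ blocks of $s$ outcomes. They cover at least $m/2$ indices, and $l\le3\max\{1,m\beta\}$. Make $S_0$ and the remaining outcomes constant.

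Under $Q^x$, the blocks are independent, and block $j$ is generated from a fair sign $\zeta_j$:

- If $\alpha\le\frac12$, all its outcomes equal $(1+\zeta_j)/2$.
- If $\alpha>\frac12$, it is a uniform binary vector with $(s+\zeta_j)/2$ ones.

Set
$$P_0^x=Q^x,\qquad\frac{dP_1^x}{dQ^x}=\prod_j(1+\theta\zeta_j),\qquad\theta=\min\Big\{\frac12,\sqrt{\frac{\log\Lambda}l}\Big\}.$$
Then $\mathbb Er^2=(1+\theta^2)^l-1\le\Lambda-1$, so $\kappa\le\Lambda$. Also $\theta^2\ge B/6$, because $\beta\le2\alpha(1-\alpha)$ and $\log\Lambda\ge\log2$.

For $t$ in block $j$, the index $h_{t,J}$ depends only on that block. Therefore
$$\tau_t-\bar\tau_{t,J}=\theta\,\mathbb E[\zeta_j(Y_t-h_{t,J})]=\theta\,\mathbb E\operatorname{Cov}(\zeta_j,Y_t\mid Y_J).$$

In the first case, this equals $\theta/2$ if $J$ misses the block, and zero otherwise.

In the second case, suppose $k\ge1$ outcomes of the block lie outside $J$. They are conditionally exchangeable, and $\zeta_j$ is twice their sum plus a function of $Y_J$. The conditional covariance is thus $\operatorname{Var}(\zeta_j\mid Y_J)/(2k)\ge0$. If $k=1$, the conditional variance is one whenever the other outcomes sum to $(s-1)/2$. This has probability $(s+1)/(2s)>\frac12$, so the bias is at least $\theta/4$.

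In both cases, the bias is nonnegative for every $K$. It is at least $\theta/4$ on an event of probability $(1-\beta)^{s-1}\ge1/e$. Consequently,
$$\frac1m\sum_tb_t^2\ge\frac12\Big(\frac\theta{4e}\Big)^2\ge\frac B{192e^2}\ge\frac B{1500}.\qquad∎$$

### B.2 Proof of Theorem 4.3

Write $h_t=h_{t,[t-1]}$ and $b_t=\tau_t-\bar\tau_{t,[t-1]}=\mathbb E[r(Y_t-h_t)]$. The sum $M=2\sum_tb_t(Y_t-h_t)$ has martingale increments with conditional ranges at most $2|b_t|$. Hoeffding's lemma gives $\mathbb Ee^{\pm M}\le e^{|b|^2/2}$. Lemma A.1(b) then gives $|b|^2\le\log\kappa+|b|^2/2$. ∎

## C Proofs of the error bounds

### C.1 Proof of Theorem 5.1

We may assume that $H_\omega$ and $D_\omega$ are finite.

**Step 1 (The total weight does not grow).** For $z,z'\in[-\frac12,\frac12]$, the weighted AM–GM inequality gives
$$e^{\ell(y,z)-\ell(y,z')}\le\frac{1+y}2\cdot\frac{1+z'}{1+z}+\frac{1-y}2\cdot\frac{1-z'}{1-z}=1-(z'-z)\,\partial_z\ell(y,z).$$
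Since $\mathcal G$ is convex, optimality of $\hat\tau_t$ implies
$$\sum_{i,a}u_t(i,a)\,(\tilde\tau_t-\hat\tau_t)(X_i)\,\partial_z\ell(y_{tia},\hat\tau_t(X_i))\ge0 .$$
Thus $\sum u_{t+1}\le\sum u_t$. In particular, $\sum u_{m+1}\le2n_2$ for every dataset.

**Step 2 (Comparison weights).** Let $Z$ be a historical unit with law $\mathbb Q$, and let $\mathbb Q_n$ be the empirical law of $\mathcal D_2$. Apply Lemma A.1 under each $Q^x$, and put $W_a(Z)=\omega(X)\nu(X)w_a(Z)$. Then $\mathbb QW_a=1$ and
$$\tfrac12\sum_a\mathbb Q[W_a\log W_a]\le P[\omega\log(\omega\nu)]+P[\omega\log\kappa]=H_\omega .$$
Define
$$f_t(Z,z)=\tfrac12\sum_aW_a(Z)\,\ell\big((2a-1)(2Y_t-1),z\big),$$
and abbreviate $f_t(Z,g(X))$ by $f_t(g)$. By the update rule,
$$\sum_t\mathbb Q_n[f_t(\hat\tau_t)-f_t(\tilde\tau_t)]=\frac1{2n_2}\sum_{i,a}W_a(Z_i)\log u_{m+1}(i,a).$$
Apply (2) to each summand, use Step 1, and take expectations. This gives
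$$\mathbb E\sum_t\mathbb Q_n[f_t(\hat\tau_t)-f_t(\tilde\tau_t)]\le H_\omega .\tag{3}$$

**Step 3 (Population loss).** The loss $\ell$ is affine in $y$, and $\frac12Q^x[r(2Y_t-1)]=\tau_t(x)$. Hence $\mathbb Qf_t(g)=P[\omega\,\ell(\tau_t,g)]$.

The difference $\ell(\tau,z)-\ell(\tau,\tau)$ is the Kullback–Leibler divergence from $\mathrm{Ber}(\frac{1+\tau}2)$ to $\mathrm{Ber}(\frac{1+z}2)$. It is at least $\frac12(\tau-z)^2$ by Pinsker's inequality. It is at most the $\chi^2$-divergence $(\tau-z)^2/(1-z^2)\le\frac43(\tau-z)^2$. Therefore
$$\mathbb Q[f_t(\hat\tau_t)-f_t(\tilde\tau_t)]\ge\tfrac12\|\hat\tau_t-\tau_t\|_\omega^2-\tfrac43\|\tilde\tau_t-\tau_t\|_\omega^2 .\tag{4}$$

**Step 4 (Sampling error).** Since $|\partial_z\ell|\le2$, the function $f_t$ has Lipschitz constant $L=W_0+W_1$. Lemma A.1(a) gives $Q^xL=2\omega\nu$ and $\mathbb Q[L^2\lambda_\omega]\le4D_\omega$.

Let $g^\circ$ minimize $\|g-\tau_t\|_\omega$ over $\mathcal G$. By convexity, $\|g-g^\circ\|_\omega\le\|g-\tau_t\|_\omega$ for all $g\in\mathcal G$.

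Apply Lemma A.2 to $f_t$ at $g=\hat\tau_t$, and to $-f_t$ at $g=\tilde\tau_t$. The lemma is uniform in $g$, so both estimates may depend on the data. Together with (3) and (4), this yields
$$\big(\tfrac12-\gamma\big)\mathcal R_\omega(\hat\tau)\le\frac{H_\omega}m+\big(\tfrac43+\gamma\big)\mathcal R_\omega(\tilde\tau)+\frac{8D_\omega}{\gamma n_2}.$$
Take $\gamma=\varepsilon/(2+2\varepsilon)$ and multiply by $2(1+\varepsilon)$. ∎

### C.2 Proof of Corollary 5.2

Put $\omega_0=\pi(1-\pi)$. The population excess loss in (1) is $\|g-\tau_t\|_{\omega_0}^2$. The loss has Lipschitz constant $L=\omega_0+|A-\pi|$, and $\mathbb E[L^2\mid X]\le(\omega_0+\sqrt{\omega_0})^2\le\frac94\omega_0$.

The empirical excess loss of $\tilde\tau_t$ is nonpositive. Lemma A.2 with $g^\circ=\tau_t$ and $\gamma=\frac12$ thus gives $\mathbb E\|\tilde\tau_t-\tau_t\|_{\omega_0}^2\le9d/n_1$.

It follows that $\mathcal R_\omega(\tilde\tau)\le9d\|\omega V\|_\infty$. Also $D_\omega/n_2\le d\|\omega V\|_\infty$. Substitute both bounds into Theorem 5.1. ∎

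### C.3 Proof of Corollary 5.3

Let $I_t=\mathbf 1\{\|\nu\kappa_{-t}\|_\infty\le\Lambda\}$, and imagine running the learner through the whole random order. By invariance, $\mathbb E[I_t\|\hat\tau_t-\tau_t\|^2]$ is the same for every $t$. It suffices to bound the sum over $t$.

Fix the law and the order. If all $I_t$ vanish, the sum is zero. Otherwise let $t^*$ be the last outcome in the order with $I_{t^*}=1$. The outcomes before $t^*$ form a panel whose overlap index is at most $\kappa_{-t^*}$. Corollary 5.2, with $\omega\equiv1$ and $\varepsilon=1$, bounds their total risk by
$$4\log\Lambda+191\,md\Big(\frac1{n_1c_\pi}+\frac\Lambda{n_2}\Big).$$
Task $t^*$ adds at most one, and later tasks have $I_t=0$. Divide by $m$. ∎

## D Proof of Theorem 5.4

Clearly $\mathfrak R_{\rm sur}\le\mathfrak R\le1$. The upper bounds for $\mathfrak R$ follow from Corollary 5.2 with $\omega\equiv1$, taking $\varepsilon=1$ in (a) and letting $\varepsilon\to0$ slowly in (b). The upper bound for $\mathfrak R_{\rm nuis}$ follows from Theorem 4.3.

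For the lower bounds, we may clip all estimates to $[-\frac12,\frac12]$, so that losses are at most one.

### D.1 Exact nuisance functions

Let $S_0$ be constant and let the outcomes be independent of $X$. Under $Q^x$, let $\zeta_t=2Y_t-1$ be independent fair signs.

Let $w$ be a positive, permutation-symmetric density with respect to this law. Put $b=Q^x[w(\zeta)\zeta_1]$, and suppose that $Q^xw^2\le\Lambda-1$ and $|b|\le\frac12$. Draw $\sigma$ uniformly from $\{-1,1\}^m$ and set, with coordinatewise products,
$$\frac{dP_1^x}{dQ^x}=w(\sigma\zeta),\qquad\frac{dP_0^x}{dQ^x}=w(-\sigma\zeta).$$
Then $\kappa\le1+Q^xw^2\le\Lambda$ and $\tau_t=\sigma_tb$.

Summing out $\zeta_t$ removes the dependence on $\sigma_t$ in both arms. Thus the data in task $t$, together with their exact laws, are independent of $\sigma_t$. Every learner has Bayes risk at least $b^2$ in every task. It remains to choose $w$.

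*Rate.* Take $w=w_\theta:=\prod_t(1+\theta\zeta_t)$ with $\theta^2=\min\{\frac14,\log(\Lambda-1)/m\}$. Then $Q^xw^2=(1+\theta^2)^m\le\Lambda-1$. For $\Lambda\ge3$,
$$b^2=\theta^2\ge\tfrac14\min\{1,\log\Lambda/m\}.$$

*Constant.* Fix $\eta\in(0,1)$ and put $\theta^2=2(1-\eta)\log\Lambda/m$, which tends to zero. Let $\mathbb P_\theta$ be the law with density $w_\theta$. Define
$$E=\{w_\theta\le\Lambda-2\},\qquad p=\mathbb P_\theta(E^c),\qquad w=w_\theta\mathbf 1_E+p .$$
This is a positive symmetric density bounded by $\Lambda-1$, so $Q^xw^2\le\Lambda-1$.

Under $\mathbb P_\theta$, the variable $\log w_\theta$ has mean $(1+o(1))m\theta^2/2=(1-\eta+o(1))\log\Lambda$ and variance $O(m\theta^2)=O(\log\Lambda)$. Chebyshev's inequality gives $p\to0$.

Let $\bar\zeta$ be the average of the signs. By symmetry, $b=\mathbb E_\theta[\bar\zeta\mathbf 1_E]$. Hence
$$|b-\theta(1-p)|\le\mathbb E_\theta|\bar\zeta-\theta|\le m^{-1/2}=o(\theta).$$
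Thus $b^2=(2-2\eta+o(1))\log\Lambda/m$. Since $\eta$ is arbitrary, this proves the lower bound for $\mathfrak R_{\rm nuis}$.

### D.2 Exact surrogacy

We transfer both bounds of D.1 to $\mathcal P_{\rm sur}$. Independently of $\sigma$, draw $F:[2^mN]\to\{0,1\}^m$ uniformly among the maps whose fibers all have size $N$. Generate each unit as in D.1, and then draw $S_0$ uniformly from $F^{-1}(Y_{1:m})$.

Now $Y_{1:m}=F(S_0)$ in all three populations, while $r$, $\kappa$ and $\tau_t$ are unchanged. Each resulting law therefore lies in $\mathcal P_{\rm sur}$.

Condition on $\sigma$ and on all variables other than $F$ and the labels $S_0$. The labels are distinct with probability at least $1-(n_1+n_2)^2/N$. After averaging over $F$, their joint law is invariant under permutations of $[2^mN]$. Given that they are distinct, they are therefore a uniform sample without replacement.

The joint law of $\sigma$ and the data is thus within total variation $(n_1+n_2)^2/N$ of a law under which the labels are independent noise. The Bayes risk is at least $b^2-(n_1+n_2)^2/N$. Letting $N\to\infty$ gives $\mathfrak R_{\rm sur}\ge b^2$, which completes (b).

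### D.3 The two sampling terms

We use two standard facts. First, for $0\le\delta\le\frac14$, the Kullback–Leibler divergence between $\mathrm{Ber}(\frac12+\delta)$ and $\mathrm{Ber}(\frac12-\delta)$ is at most $64\delta^2/3$. Second, suppose a parameter equals $\pm c$ under two laws with divergence at most $\frac13$. Their total variation is then below $\frac12$, so the average squared error is at least $c^2/2$.

Both constructions below use independent uniform signs and lie in $\mathcal P_{\rm sur}$. We apply the second fact to each $\tau_t(x)$, conditionally on all signs except the one that determines it.

*Treatment overlap.* Let $Y_t=S_0$ for all $t$. Take $S_0\sim\mathrm{Ber}(\frac12+\sigma_x\delta)$ under $P_1^x$, and $S_0\sim\mathrm{Ber}(\frac12)$ under $P_0^x$ and $Q^x$. Then $\tau_t(x)=\sigma_x\delta$ and $\kappa=1+2\delta^2$.

Flipping $\sigma_x$ changes the law of the data by a divergence of at most $\frac{n_1\pi}d\cdot\frac{64}3\delta^2$. With $\delta^2=\frac1{64}\min\{1,d/(n_1\pi)\}$, the Bayes risk is at least $\delta^2/2$.

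*Long-term outcome overlap.* Take $S_0\sim\mathrm{Ber}(1/\Lambda)$ under $P_0^x$ and $Q^x$, and $S_0=1$ under $P_1^x$. Given $S_0$ and $X=x$, draw $Y_t\sim\mathrm{Ber}(\frac12+\sigma_{t,x}\delta S_0)$ independently over $t$. Then $\kappa=(1+\Lambda)/2$ and $\tau_t(x)=(1-1/\Lambda)\sigma_{t,x}\delta$.

In task $t$, flipping $\sigma_{t,x}$ affects only $\mathcal D_2$. The divergence is at most $\frac{n_2}{d\Lambda}\cdot\frac{64}3\delta^2$. With $\delta^2=\frac1{64}\min\{1,d\Lambda/n_2\}$, the Bayes risk is at least $2\delta^2/9$.

Taking the largest of these two bounds and the rate bound transferred in D.2 proves (a). ∎
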